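# The Limits of Score Maximization in Stable Committee Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability factor of a committee of size $K$ is the least $\sigma$ such that no set $T$ of candidates is preferred to it by more than a $\sigma|T|/K$ fraction of the voters. Cheng, Jiang, Munagala and Wang showed that Proportional Approval Voting (PAV) can have factor $\Omega(\sqrt K)$. We determine how far a different objective can improve on this in both of their preference models, counting every maximizer as a winner.

For approval sets, every rule that maximizes a function of the voters' utilities has worst-case factor at least $(\frac14-o(1))\sqrt K$, and PAV has factor at most $\frac14\sqrt K+1$. PAV is therefore optimal among these rules, including the leading constant. If a rule instead chooses a lottery by maximizing a function of expected utilities, the best factor is still $\Theta(\sqrt K)$. For rankings of $m\ge K^3$ candidates, the best factor of a rule that maximizes a function of the elected candidates' positions is $\Theta(\min\{K,\log m\})$. The lower bounds assume no symmetry, monotonicity or concavity of the objective.

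## 1 Introduction

In committee selection, voters $\mathcal N=[n]$ choose exactly $K$ candidates from a set $\mathcal C=[m]$. A common fairness requirement is *stability*: no group of voters should be able to spend its proportional share of the seats on something that all its members prefer. Cheng, Jiang, Munagala and Wang [6] proved that stable lotteries over committees exist for approval sets and for rankings. They obtained these lotteries from a zero-sum game. They also gave an election in which PAV, the standard proportional objective, misses stability by a factor $\Omega(\sqrt K)$.

Their example leaves open whether PAV is simply the wrong objective. Many familiar rules give each committee a score and elect the best one, and a suitable score might guarantee approximate stability. In this paper, we find the best guarantee available to three broad classes of scores.

### 1.1 Preference Models

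We use the two models of [6].

- **Approval Set.** Voter $v$ approves a set $A_v\subseteq\mathcal C$ and compares sets of candidates by the utility $u_v(T)=|A_v\cap T|$. The *welfare vector* of a committee $W$ is $(u_v(W))_{v\in\mathcal N}$.
- **Ranking.** Voter $v$ gives each candidate $c$ a distinct position $\mathrm{pos}_v(c)\in[m]$, where position 1 is best. She compares sets by their best-placed members.

### 1.2 Stability Factors

Let $V(W,T)$ be the number of voters who strictly prefer $T$ to $W$.

**Definition 1 (Stability Factor).** For a committee $W$ and $1\le L\le K$, let
$$\sigma_L(W)=\max_{T\subseteq\mathcal C,\ 1\le|T|\le L}\ \frac{K\cdot V(W,T)}{n\,|T|}.$$
The *stability factor* of $W$ is $\sigma(W)=\sigma_K(W)$. For a lottery, $V(W,T)$ is replaced by its expectation.

In the terms of [6], $W$ is stable iff $\sigma(W)<1$, and it is $\epsilon$-approximately $L$-stable iff $\sigma_L(W)\le1+\epsilon$. Every committee has $\sigma(W)\le K$. In the Ranking setting the maximum is attained by a single candidate, since $V(W,T)\le\sum_{c\in T}V(W,\{c\})$.

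### 1.3 Score-Maximizing Rules

**Definition 2 (Welfarist Rule [13]).** In the Approval Set setting, a rule is *welfarist* if its winners are the committees maximizing $g(w)$, where $w$ is the welfare vector and $g:\{0,\dots,K\}^n\to\mathbb R$.

PAV is the case $g(w)=\sum_v(1+\frac12+\dots+\frac1{w_v})$.

**Definition 3 (Positional Rule).** In the Ranking setting, the *table* of a committee $W$ consists of $W$ and the positions $(\mathrm{pos}_v(c))_{v\in\mathcal N,\,c\in W}$. A rule is *positional* if its winners are the committees maximizing a function $g$ of the table.

Positional rules include Monroe's rule and all committee scoring rules [7], such as Chamberlin–Courant and $k$-Borda.

In both definitions, $g$ is arbitrary and may depend on $n$, $m$ and $K$. The *factor of a rule* is the supremum of $\sigma(W)$ over elections and winners $W$. Ties may be broken by any fixed order on welfare vectors or tables, since such an order can be built into $g$.

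### 1.4 Our Results

For $L\le K$, write
$$\lambda=\min\{L,2\sqrt K\},\qquad \rho(K,L)=\frac{K\lambda}{4K+\lambda^2}.$$
Thus $\rho(K,L)\sim L/4$ when $L=o(\sqrt K)$, and $\rho(K,L)=\sqrt K/4$ when $L\ge2\sqrt K$.

**Theorem 1 (Approval Set).**

(a) *Every welfarist rule has, in some election, a winner $W$ with $\sigma_L(W)\ge(1-o(1))\rho(K,L)$. The $o(1)$ term vanishes as $L\to\infty$, uniformly over $K\ge L$ and over rules. If $g$ is strictly increasing in every coordinate, $W$ is the only winner.*

(b) *Every PAV winner satisfies $\sigma_L(W)\le\rho(K,L)+1$.*

Taking $L=K$, the best factor of a welfarist rule is $(\frac14+o(1))\sqrt K$. The elections in (a) have only $O(K)$ voters and $K+O(\sqrt K)$ candidates.

**Theorem 2 (Ranking).** *Let $K\ge2$, and consider elections with $m$ candidates and any number of voters.*

(a) *If $m\ge K^3$, every positional rule has factor at least $\frac1{200}\min\{K,\ln m\}$.*

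(b) *If $0<\epsilon<\frac13$ and $m\ge K+1+\lceil4\epsilon^{-K-1}\rceil^2$, every positional rule has, in some election, a winner $W$ and a candidate $c$ with $V(W,\{c\})\ge(1-3\epsilon)n$.*

(c) *Some positional rule has factor at most $35\lceil\log_2m\rceil$.*

So the best factor is $\Theta(\min\{K,\log m\})$ for $m\ge K^3$. When $m$ is unrestricted, every positional rule has the worst possible factor, namely $K$.

Our last result shows that the stable lotteries of [6] cannot be found by optimizing expected utilities, however the optimum is rounded.

**Theorem 3 (Lotteries).** *Consider the Approval Set setting.*

(a) *Let $K$ be sufficiently large. Let $g$ be any function of the expected welfare vector that attains its maximum over lotteries in every election. Some election has an optimal vector $w$ such that every lottery with expected welfare vector $w$ has factor at least $\sqrt K/50$.*

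(b) *For $g(w)=\sum_v\ln(1+w_v)$, in every election some optimal lottery has factor at most $\sqrt K+1$.*

**Techniques.** Since $g$ is arbitrary, we let it select its own bad election. We fix a family of welfare vectors or tables and take the member that $g$ scores highest. We then build an election in which that member is unstable and no committee lies outside the family.

The work is in choosing the family. For approval sets, we cap a truncated sum of utilities. Lines over a finite field then force any exchange of candidates to spread its losses over many voters, which yields the constant $\frac14$. For rankings, we cap the value of every *subset* of the committee. The matching rule for rankings runs one error-tolerant binary search for each voter.

**RoadMap.** Section 2 proves the lower bounds in Theorems 1 and 2, and Section 3 proves the matching upper bounds. Section 4 treats lotteries. Section 5 lists open questions.

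### 1.5 Related Work

**Welfarism.** The closest results are the $\Omega(\sqrt K)$ bound for PAV [6, Theorem 3] and the theorem of Peters and Skowron [13] that no welfarist rule is exactly stable. Theorem 1 extends the first to all welfarist rules and makes the second quantitatively tight. We know of no earlier bound for all welfarist rules that grows with $K$.

Our approval elections borrow one idea from each paper. From [6] we take a coalition that shares many winners and needs a few more seats. From [13] we take the device of realizing the same welfare vector in different elections. Peters and Skowron also show that PAV is within a factor 2 of stability when utilities, rather than seats, are scaled. That is a different measure from ours. Rules that compare committees of different sizes, such as Baychkov's [3], fall outside Definition 2.

**Existence of Stable Committees.** Jiang, Munagala and Wang [11] showed that committees of constant factor exist for all monotone preferences. For rankings the constant is now about 4.91 (see [5]). For approval sets, Becker, Greger and Peters [4] recently proved that exactly stable committees exist. The losses in our theorems are therefore caused by the form of the objective.

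The rule of [4] maximizes a score that depends only on who approves each elected candidate. Theorem 2 shows that no analogous score exists for rankings.

**Condorcet Winning Sets.** Stability for rankings is, up to the choice of quota, the *local stability* of Aziz et al. [2]. It generalizes Condorcet winning sets [8], which are committees that no outsider beats for a majority of voters. Five candidates always suffice for such a set (see [5]). By Theorem 2(b), no positional rule guarantees one for any fixed $K\ge 2$.

## 2 Lower Bounds for Score-Maximizing Rules

### 2.1 Closed Families

Fix $n$, $m$ and $K$. The *signature* of a committee is its welfare vector or its table, depending on the setting. For a set $U$ of signatures, call an election *$U$-closed* if the signature of each of its committees lies in $U$.

**Lemma 1.** *Let $U$ be a nonempty set of signatures. Suppose that each member of $U$ is the signature of a committee $W$ with $\sigma_L(W)\ge\rho$ in some $U$-closed election. Then every rule that maximizes a function of the signature has a winner with $\sigma_L\ge\rho$.*

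*Proof.* There are finitely many signatures, so some member of $U$ has the highest score in $U$. The corresponding committee wins its $U$-closed election. ∎

### 2.2 Proof of Theorem 1(a) for the Approval Set Setting

**Parameters.** Let $\lambda$ be large, and set
$$t=\lceil\lambda^{1/3}\rceil,\qquad h=t^2,\qquad a=\lfloor\lambda/2\rfloor-5h,$$
$$r=a+\lceil8a/t\rceil,\qquad k=\lfloor(1-2/t)a\rfloor,\qquad z=\lceil a^2/r\rceil .$$
Then $a=(\frac12-o(1))\lambda$ and $a\le\sqrt K$, and we may assume $t\ge8$ and $a\ge3t$. Let $p$ be the least prime with $p\ge K/a$. We have $p\ge a$, and $p=(1+o(1))K/a$ by the prime number theorem. We use $n=a^2+ap$ voters and $m=K+r$ candidates.

We need two estimates. Since $8a/t\le4\lambda/t\le4h$,
$$a+h+r\le\lambda. \tag{1}$$
Next, $r\le2a$, $k\ge a-2a/t-1$, and $z\le a/(1+8/t)+1\le a-4a/t+1$. Together with $a\ge 3t$, these give
$$k-\frac{r-1}{2t}\ \ge\ a-\frac{3a}t-1\ \ge\ z+1. \tag{2}$$

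**The Family.** Define
$$\Phi(w)=\sum_v\max\{w_v-a,0\},\qquad U=\big\{w\in\{0,\dots,a+h\}^n:\ \Phi(w)\le hap\big\}.$$
Fix $w\in U$. Sort the voters by increasing $w_v$, and let $S$ be the first $a^2$ of them. At most $ap=n-a^2$ voters have $w_v=a+h$. Hence every $v\in S$ has $w_v<a+h$.

**The Election.** The candidates are $W=\{c_1,\dots,c_K\}$ and $r$ outsiders. Split $S$ into $r$ blocks of size at most $z$. Each block approves its own outsider, and nobody else approves that outsider.

Below we choose a set $H$ of voters disjoint from $S$. Each voter outside $H$ approves exactly $c_1,\dots,c_{w_v}$ within $W$. Each voter in $H$ approves some $w_v$ members of $W$, to be specified. Thus $W$ has welfare vector $w$.

Let $T$ consist of $c_1,\dots,c_{a+h}$ and all the outsiders. Every $v\in S$ has $u_v(T)=w_v+1$, and $|T|\le\lambda\le L$ by (1). Therefore
$$\sigma_L(W)\ge\frac{Ka^2}{(a^2+ap)\lambda}=(1-o(1))\frac{K\lambda}{4K+\lambda^2}.$$

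It remains to choose $H$ and its ballots so that the election is $U$-closed. Every welfare vector is coordinatewise at most $w+\mathbf 1_S$, so its entries are at most $a+h$. We only need to bound $\Phi$.

**Case 1: $\Phi(w)\le hap-a^2$.** Take $H=\emptyset$. Since $\Phi(w+\mathbf 1_S)\le\Phi(w)+a^2\le hap$, the election is $U$-closed.

**Case 2: $\Phi(w)>hap-a^2$.** Let $M$ be the number of voters with $w_v\ge a+t$. As $a^2\le ap$ and $n\le2ap$,
$$(h-1)ap<\Phi(w)\le Mh+2ap(t-1).$$
It follows that $M>(1-2/t)ap\ge kp$. Let $H$ be the last $kp$ voters in the sorted order. They all have $w_v\ge a+t$, and none of them is in $S$.

Identify $H$ with the grid $\{0,\dots,k-1\}\times\mathbb Z_p$. Consider the $ap\ge K$ lines
$$y=\alpha x+\beta \pmod p,\qquad 0\le\alpha<a,\quad \beta\in\mathbb Z_p .$$
Each line has $k$ points, and each point is on $a$ lines. Since $k\le a\le p$, two distinct lines share at most one point. Assign distinct lines to $c_1,\dots,c_K$. A voter in $H$ approves every member whose line passes through her. She then approves arbitrary further members until she approves $w_v$ in all.

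**Claim 1.** *In Case 2, every committee other than $W$ has a welfare vector $w'$ with $\Phi(w')\le\Phi(w)-1$.*

*Proof.* Such a committee replaces $j$ members of $W$ by $j$ outsiders, where $1\le j\le r$. Adding the outsiders raises $\Phi$ by at most $jz$ and does not affect $H$.

Let $\ell_v$ be the number of removed lines through $v\in H$. Since $w_v\ge a+t$, her term in $\Phi$ drops by at least $\min\{\ell_v,t\}$. For all $\ell\ge0$ that are integers,
$$\min\{\ell,t\}\ge\ell-\frac{\ell(\ell-1)}{2t}.$$
This is clear for $\ell\le t$. For $\ell>t$ it reads $\ell^2-(2t+1)\ell+2t^2\ge0$, and the discriminant is negative for $t\ge2$.

Counting incidences gives $\sum_{v\in H}\ell_v=jk$ and $\sum_{v\in H}\ell_v(\ell_v-1)\le j(j-1)$. By (2), the total drop is at least
$$jk-\frac{j(j-1)}{2t}\ge j(z+1).$$
So $\Phi$ falls by at least $j$. ∎

The election is $U$-closed in both cases, and Lemma 1 gives the lower bound.

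Finally, suppose that $g$ is strictly increasing and that $w$ maximizes it on $U$. Case 1 cannot occur, because $w+\mathbf 1_S\in U$ would score higher. In Case 2, let $w'$ be the welfare vector of another committee. Some coordinate of $w'$ is below $a+h$. By Claim 1, raising it by one gives a vector $w''\in U$. Hence $g(w')<g(w'')\le g(w)$, and $W$ is the only winner. ∎

### 2.3 Proof of Theorem 2(a) and (b) for the Ranking Setting

We will insert a challenger directly above the committee on some ballots and at the bottom of the others. The challenger nearly duplicates the whole committee for the first group, so we must limit what it can achieve together with each subset of the members.

**Lemma 2.** *Let $s,\beta\in(0,1)$, let $D\ge 2/(\beta s(1-s)^K)$ be an integer, and let $m\ge K+1+D^2$. Every positional rule has, in some election with $m$ candidates, a winner $W$ and a candidate $c$ with*
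$$V(W,\{c\})\ge\big(s(1-\beta)-1/D\big)\,n .$$

*Proof.* Put $\delta=1/D$, $M=m-K-1$ and $n=(K+1)M$.

**The Family.** Give position $i$ the value $f(i)=\max\{0,\,1-(i-1)\delta\}$. Then $f(1)=1$, $f(i)=0$ for $i>D$, and $\sum_if(i)\le D$. For a set $J$ of candidates, let
$$\varphi_v(J)=\max_{x\in J}f(\mathrm{pos}_v(x)),\qquad\Phi(J)=\frac1n\sum_v\varphi_v(J),$$
with $\varphi_v(\emptyset)=0$. Let $B_j=\beta(1-(1-s)^j)$. For $0\le j<K$, the choice of $D$ gives
$$B_{j+1}-B_j=\beta s(1-s)^j\ge\delta, \tag{3}$$
$$(1-s)B_j+sB_K=B_{j+1}-\beta s(1-s)^K\le B_{j+1}-2\delta. \tag{4}$$
Let $U$ be the set of tables in which $\Phi(J)\le B_{|J|}$ for every subset $J$ of the committee. It is nonempty, since all voters may rank the committee last.

**The Election.** Fix a table in $U$, with committee $W$. Call a voter *open* if no member of $W$ is in her first position. At most $\Phi(W)n\le\beta n$ voters are not open.

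We claim that some set $R$ of voters contains at least $(s(1-\beta)-\delta)n$ open voters and satisfies
$$\frac1n\sum_{v\in R}\big(\varphi_v(W)-\varphi_v(J)\big)\le s\big(\Phi(W)-\Phi(J)\big)+\delta\qquad\text{for all }J\subseteq W. \tag{5}$$
Indeed, put each voter in $R$ independently with probability $s$. By Hoeffding's inequality, each of these $2^K+1$ conditions fails with probability at most $e^{-2\delta^2n}\le e^{-2(K+1)}$. A union bound proves the claim.

Choose $c\notin W$. Each open voter in $R$ ranks $c$ directly above her best member of $W$. Every other voter puts $c$ in her worst free position, which is at least $m-K>D$ and so has value 0. This gives the required bound on $V(W,\{c\})$.

The other $M$ candidates fill the remaining positions. Each voter lists them in one of the $M$ cyclic shifts of a fixed order, and every shift is used equally often. A voter's $i$-th remaining position has value at most $f(i)$. So each such filler $y$ has $\Phi(\{y\})\le D/M\le\delta$.

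**Closure.** We show that every set of $j\le K$ candidates has $\Phi\le B_j$. This holds for subsets of $W$ by assumption.

Next, let $J\subseteq W$ have size $j<K$. We have $\varphi_v(J\cup\{c\})=\varphi_v(J)$ for $v\notin R$, and $\varphi_v(J\cup\{c\})\le\varphi_v(W)+\delta$ for $v\in R$. By (5) and (4),
$$\Phi(J\cup\{c\})\le(1-s)\Phi(J)+s\Phi(W)+2\delta\le B_{j+1}.$$

Finally, adding a filler to any set raises $\Phi$ by at most $\delta$, which (3) allows. The election is therefore $U$-closed. As in Lemma 1, a table with the highest score in $U$ wins its election. ∎

*Proof of Theorem 2(b).* Apply Lemma 2 with $s=1-\epsilon$, $\beta=\epsilon$ and $D=\lceil4\epsilon^{-K-1}\rceil$. The fraction of voters preferring $c$ is at least $(1-\epsilon)^2-\epsilon\ge1-3\epsilon$. ∎

*Proof of Theorem 2(a).* Let $\gamma=\min\{K/2,(\ln m)/12\}$. It suffices to show that the factor is at least $\gamma/16$.

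If $\gamma<8$, use each of the $m!$ rankings once. Any outsider beats any committee for a $1/(K+1)$ fraction of the voters. The factor is then at least $\frac12>\gamma/16$.

If $\gamma\ge8$, take $s=\gamma/K\le\frac12$, $\beta=\frac12$ and $D=\lceil4/(s(1-s)^K)\rceil$. Since $(1-s)^K\ge e^{-2\gamma}$, we have $D\le\frac12Ke^{2\gamma}+1$. Hence
$$K+1+D^2\le K^2e^{4\gamma}\le m^{2/3}m^{1/3}=m .$$
As $1/D\le s/4$, Lemma 2 gives $V(W,\{c\})\ge sn/4$. The factor is at least $\gamma/4$. ∎

## 3 Rules That Match the Lower Bounds

### 3.1 Proportional Approval Voting

We sum the change in the PAV score over all swaps between $W\setminus T$ and $T\setminus W$. This is a standard technique (see [1, 13] and especially [12]). What we need here is the exact leading constant.

*Proof of Theorem 1(b).* Let $W$ be a PAV winner, and let $T$ have size $q\le L$. Put $a=|T\cap W|$ and $b=q-a$. We may assume $b\ge1$, since otherwise nobody prefers $T$.

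Fix a voter $v$ with utility $u=u_v(W)$. Suppose she approves $x$ candidates in $W\setminus T$ and $y$ in $T\setminus W$. Summed over all $(K-a)b$ swaps, her score changes by
$$\Delta_v=(K-a-x)\frac{y}{u+1}-(b-y)\frac xu,$$
where $x/u$ is read as 0 if $u=0$. Since $x\le u$, we always have $\Delta_v\ge-b$.

If $v$ prefers $T$, then $y\ge x+1$. Also $x/u\le(x+1)/(u+1)$ and $u\le a+x$. For such a voter,
$$\Delta_v\ge\frac{x+1}{u+1}\big((K-a-x)-(b-y)\big)\ge\frac{K-q+1}{a+1}.$$

No swap improves $W$, so $\sum_v\Delta_v\le0$. With $V=V(W,T)$, this gives $V(K-q+1)\le(n-V)(a+1)b$. Since $(a+1)b\le(q+1)^2/4$,
$$\frac Vn\le\frac{(q+1)^2}{4(K-q+1)+(q+1)^2}=\frac{(q+1)^2}{4K+4+(q-1)^2}.$$
Using $(q+1)^2/q\le(q-1)+4$, we obtain
$$\frac{KV}{nq}\le\frac{K(q-1)}{4K+(q-1)^2}+1 .$$
The function $\xi\mapsto K\xi/(4K+\xi^2)$ increases up to $\xi=2\sqrt K$ and then decreases. The first term is therefore at most $\rho(K,L)$. ∎

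### 3.2 A Positional Rule with Logarithmic Factor

We first give a greedy procedure, and then express it as the maximization of a positional score. The weighted-median update is the usual one for binary search with lies [14, 9].

**The Procedure.** Let $\Lambda=\lceil\log_2m\rceil$ and $\theta=7\Lambda/K$. Each voter keeps a weight on each position in $[m]$, initially 1. She is *active* while her total weight is positive. The *bar* $b_v$ of an active voter is the least $i$ such that positions $1,\dots,i$ carry at least half her weight. A candidate $x$ *clears* an active voter $v$ if $\mathrm{pos}_v(x)\le b_v$.

In each step, find the candidate $x$ that clears the most voters, breaking ties toward the smaller index.

1. If $x$ clears at least $\theta n$ voters, elect $x$, even if it was elected before. Each voter it clears sets her weights on all positions $i\ge b_v$ to zero.
2. Otherwise the step is *idle*. Each active voter halves her weights on all positions $i\le b_v$.

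Stop after $5\Lambda$ idle steps.

**Claim 2.** *At most $K$ candidates are elected. Every committee $W$ containing them has $\sigma(W)\le35\Lambda$.*

*Proof.* Being cleared by an elected candidate at least halves a voter's total weight. An idle step multiplies it by at most $\frac34$. The total starts at $m$, and every positive weight is at least $2^{-5\Lambda}$. So each voter is cleared in at most $6\Lambda+1\le7\Lambda$ electing steps. Each such step clears at least $\theta n$ voters, so there are at most $7\Lambda/\theta=K$ of them.

Suppose that $v$ prefers $c$ to every member of $W$. Her weight on a position becomes zero only when a candidate at or above that position is elected. Her weight on $\mathrm{pos}_v(c)$ therefore stays positive, and she stays active. That weight ends at $2^{-j}$, where $j$ is the number of idle steps in which $c$ clears her. Comparing it with her total weight gives $2^{-j}\le m(3/4)^{5\Lambda}$, so
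$$j\ge5\Lambda\log_2\tfrac43-\Lambda\ge\Lambda .$$

In each idle step, $c$ clears fewer than $\theta n$ voters. Hence $V(W,\{c\})\cdot\Lambda\le5\Lambda\theta n$, that is, $V(W,\{c\})\le35\Lambda n/K$. ∎

*Proof of Theorem 2(c).* For $X\subseteq\mathcal C$, run the procedure with only the candidates in $X$ available, keeping their original positions. For a step electing $x$, record the pair (number of voters cleared, $-x$). For an idle step, record $(0,0)$. The record of a committee depends only on its table. Let $g$ order committees lexicographically by their records.

Compare the run on a committee $X$ with the run on $\mathcal C$. At the first step where they differ, they are in the same state, and the second run chooses from a larger set. So the record of $X$ is at most that of $\mathcal C$. The records are equal exactly when $X$ contains every candidate elected in the full run. By Claim 2 such committees exist. They are therefore the winners, and each has factor at most $35\Lambda$. ∎

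## 4 Lotteries That Optimize Expected Utilities

### 4.1 Proof of Theorem 3(a)

Many lotteries have the same expected welfare vector, and we must make all of them unstable. When the vector has a large sum, we do so by making it nearly maximize total utility. This forces certain candidates to be elected almost always.

Let $a=\lceil\sqrt K\rceil$, $n=16K$, $B=an$ and $m=K2^n+K$. We pad every election to $m$ candidates with candidates that nobody approves. Call an election *bounded* if every committee has total utility at most $B$.

There are finitely many bounded elections. Choose one whose optimal score is highest, and let $w$ be an optimal vector in it. Then $w\in[0,K]^n$ and $\tau=\sum_vw_v\le B$. Moreover, $w$ is optimal in every bounded election in which it is attainable. It suffices to build one such election in which every lottery attaining $w$ has a large factor.

**Small Candidates.** Given an integer $s$, we include, for every set of at most $s$ voters, $K$ candidates approved by exactly that set. Let $1\le K'\le K$. A lottery over $K'$ small candidates can attain any vector $f\in[0,K']^n$ with $\sum_vf_v\le sK'$. Indeed, $f/K'$ is a convex combination of indicator vectors of sets of size at most $s$. We draw one of these sets and elect $K'$ of its candidates.

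All other candidates, apart from the padding, are called *anchors*. Sort the voters by increasing $w_v$. Let $Q_1$ and $Q_2$ be the first and second quarters, each of size $4K$.

**Case 1: $\tau\le B/4$.** Take $s=4a$, so that the small candidates alone attain $w$. Add a set $T$ of $a$ anchors, each approved by exactly $Q_1\cup Q_2$. Total utility is always at most $4aK+8aK\le B$.

Each $v\in Q_1\cup Q_2$ has $w_v\le a/2$ and $u_v(T)=a$. By Markov's inequality, under any lottery attaining $w$ she prefers $T$ with probability at least $\frac12$. The factor is at least $K/(4a)$.

**Case 2: $\tau>B/4$.** Voters in $Q_1$ have $w_v\le4a/3$, and voters in $Q_2$ have $w_v\le2a$. Let $\ell=\lfloor\max_{v\in Q_1}w_v\rfloor$, and create anchors $c_1,\dots,c_\ell$.

- A voter in $Q_1$ approves the first $\lfloor w_v\rfloor$ anchors.
- The voters in $Q_2$, and all voters with $w_v>K-\ell$, approve every anchor.
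- The remaining voters approve no anchor.

Let $f_v\in[0,K-\ell]$ be $w_v$ minus the number of anchors that $v$ approves. The upper half of the voters holds at least $\tau/2$ of the total, and each of them has $f_v\ge(1-o(1))w_v$. Hence $s=\lceil\sum_vf_v/(K-\ell)\rceil$ satisfies
$$(2-o(1))a\le s\le(16+o(1))a\le K .$$

Let $e=s(K-\ell)-\sum_vf_v\in[0,K)$. If $\ell\ge1$, let $\lfloor e\rfloor$ voters of $Q_2$ withdraw their approval of $c_1$, and raise their $f_v$ by one. We still have $f\in[0,K-\ell]^n$ and $\sum_vf_v\le s(K-\ell)$. So $w$ is attained by electing all anchors and a lottery over $K-\ell$ small candidates.

Let $\tau^*$ be $s(K-\ell)$ plus the total number of approvals of anchors. If $\ell\ge1$, then $\tau^*$ is an integer in $[\tau,\tau+1)$, so $\tau^*=\lceil\tau\rceil\le B$. If $\ell=0$, then $\tau^*=K\lceil\tau/K\rceil\le B$, because $K$ divides $B$.

Each anchor has at least $3K\ge s+2K$ approvers. A committee that omits $Z$ anchors thus has total utility at most $\tau^*-2KZ$. This shows that the election is bounded. It also shows that every lottery attaining $w$ has $\mathbf E[Z]\le1/(2K)$, which is trivial when $\ell=0$.

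Fix such a lottery. For $v\in Q_1$, let $Y_v$ count the elected small candidates that $v$ approves. Then
$$\mathbf E[Y_v]\le w_v-\lfloor w_v\rfloor+\mathbf E[Z]\le1+o(1).$$
Split $Q_1$ into $\lceil4K/s\rceil$ blocks of size at most $s$. Let $T$ contain all anchors and two small candidates for each block. Then $|T|\le(\frac43+4+o(1))\sqrt K$.

Each $v\in Q_1$ has $u_v(T)=\lfloor w_v\rfloor+2$, so she prefers $T$ unless $Y_v\ge2$. By Markov's inequality, she prefers $T$ with probability at least $\frac12-o(1)$. The factor is at least
$$(1-o(1))\,\frac{K/8}{(16/3)\sqrt K}=\Big(\frac3{128}-o(1)\Big)\sqrt K\ \ge\ \frac{\sqrt K}{50}. \qquad ∎$$

### 4.2 Proof of Theorem 3(b)

We use the following consequence of dependent rounding [10], proved in [6, Lemmas 2 and 3]. Every $x\in[0,1]^{\mathcal C}$ with sum $K$ is the vector of marginals of a lottery with this property: if $X$ counts the elected members of a fixed set and $\mathbf E[X]>0$, then $\Pr[X<q]\le q/\mathbf E[X]$ for every integer $q\ge1$.

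Choose $x$ to maximize $\sum_v\ln(1+w_v)$, where $w_v=\sum_{c\in A_v}x_c$, and round it in this way. Let $d_c=\sum_{v:\,c\in A_v}1/(1+w_v)$. By optimality there is a $\mu$ such that $d_c\le\mu$ when $x_c<1$, and $d_c\ge\mu$ when $x_c>0$. Thus
$$\mu K\le\sum_cx_cd_c=\sum_v\frac{w_v}{1+w_v}\le n .$$

Let $|T|=q$. A voter can prefer $T$ only if she approves some $c\in T$ with $x_c<1$. She then does so with probability at most
$$\min\{1,q/w_v\}\le\frac{q+1}{1+w_v}.$$
Summing over these candidates and their approvers gives $\mathbf E[V(W,T)]\le q(q+1)n/K$. We also have $V(W,T)\le n$. So the factor is at most $\max_q\min\{q+1,K/q\}\le\sqrt K+1$. ∎

## 5 Conclusions

Among welfarist rules, the $\sqrt K$ instability that Cheng et al. found in PAV cannot be reduced even by a constant factor. For rankings, knowing all positions of the elected candidates gives a factor of order $\log m$ at best, until the trivial bound $K$ takes over.

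Three questions remain. The first concerns a rule that draws its objective at random and then maximizes it. Our bad elections depend on the objective, so our lower bounds do not cover such a rule. Can it produce lotteries of constant factor? The second is the leading constant in Theorem 3, which may be smaller than $\frac14$. The third is the best factor of a positional rule when $K<m<K^3$.
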